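# One-query access to nearly orthogonal gradients after $\tilde O(d^{1/3})$ rounds of initialization

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

We study first-order access to the $N$ gradients of a max-affine function on $\mathbb R^d$ that is hidden behind the barrier $d^5\|Ax\|_\infty-1$. Suppose that the gradients are nearly orthogonal after projection onto $\operatorname{Ker}(A)$ and that their offsets are close together. Yu [1] showed that $O(Nd^2\log^2 d/\sigma_{\min}^2(A))$ queries then produce a point from which all gradients can be listed in $N$ further queries.

Under slightly weaker assumptions, we replace the factor $N$ in this cost by $\min\{N,(d\log^2d)^{1/3}\}$. When $\sigma_{\min}(A)\asymp\sqrt d$, the worst-case bound falls from $\tilde O(d^2)$ to $\tilde O(d^{4/3})$. The output is a pair of vectors from which any entry of the list of gradients is obtained in **one** query. The initialization is randomized and uses $O(d\log^2d)$ bits.

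We then treat the random class of Marsden et al. [2], with $2\le N\le cd/\log d$ and any fixed offsets that are small and close together. There the cost is $\tilde O(Kd)$, where $K$ is the number of intervals of length $\sqrt{\log d/d}$ needed to cover the offsets. Among algorithms with $\tilde O(d)$ bits, this is optimal up to logarithmic factors once $K$ exceeds a suitable power of $\log d$.

## 2. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its unit ball. The extreme singular values of a matrix are $\sigma_{\min}$ and $\sigma_{\max}$. The orthogonal projection onto $\operatorname{Ker}(A)$ is $\Pi$, and $x^\perp=x-\Pi x$.

Logarithms are natural, and $d$ is sufficiently large. The constants $c,C$ and those in $O(\cdot)$, $\lesssim$, $\asymp$ depend only on the constants in Assumption 1. A tilde hides powers of $\log d$.

We use two standard inequalities.

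- *Hoeffding.* If $v$ is uniform on $\{\pm d^{-1/2}\}^d$ and $x$ is fixed, then $\mathbb P(|\langle v,x\rangle|>z\|x\|)\le2e^{-dz^2/2}$.
- *Hanson–Wright* [11]. Let $X$ have independent centered coordinates with unit variance and bounded subgaussian norm, and let $P$ be an orthogonal projection. Then $\mathbb P(|\|PX\|^2-\operatorname{tr}P|>z)\le2\exp(-c\min\{z^2/\operatorname{tr}P,\,z\})$.

## 3. Theories and proofs

Let $A\in\mathbb R^{p\times d}$, $f_{v_i}(x)=\langle v_i,x\rangle-\gamma_i$, and
$$F(x)=\max\Big\{\max_{i\in[N]}f_{v_i}(x),\ d^5\|Ax\|_\infty-1\Big\},\qquad x\in\mathbb B.\tag{3.1}$$
A query returns $F(x)$ and the gradient of a maximal affine piece. Ties are broken by a fixed order on the $N+2p$ pieces. As in [2], an algorithm has *memory $M$* if it keeps $M$ bits between queries. Its computation and random choices are unrestricted.

Let $l_F\le\max_if_{v_i}\le u_F$ on $\mathbb B$, and let $\gamma_{\max}=\max_i\gamma_i$. Define the *heights* $h_i=\gamma_{\max}-\gamma_i\ge0$ and the shifted pieces
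$$\varphi_i(x)=f_{v_i}(x)+\gamma_{\max}=\langle v_i,x\rangle+h_i .$$
Put $u_i=\Pi v_i$. Let $U,V$ be the matrices with columns $u_i,v_i$, and let $U_S,V_S$ consist of the columns indexed by $S$.

**Assumption 1.** *There are positive constants $\mu,r,\rho$ and $L\ge1$, with $\alpha:=\rho-r/\mu>0$, such that:*

(a) *the rows of $A$ are linearly independent with norms at most $\sqrt d$, and $\sigma_{\min}(A)\ge1/L$;*

(b) *$N\le d$, $\|v_i\|\le L$, and $\mu\le\sigma_{\min}(U)\le\sigma_{\max}(U)\le L$;*

(c) *$0<1+l_F\le1+u_F\le L$, $\ \rho\le(1+l_F)/(1+u_F)$, and $\|h\|\le r$;*

(d) *$|\langle u_i,u_j\rangle|\le\beta$ for $i\ne j$, where $N\beta\le\mu^2\alpha/30$.*

The hypotheses used in the proofs of [1] imply these. There the norms $\|v_i\|$ lie between constants $V_{\min}$ and $V_{\max}$. Up to a negligible projection error, $\|u_i\|^2\ge\|v_i\|^2/2$ and $N\beta=o(1)$. Gershgorin's theorem then gives (b) with $\mu=V_{\min}/2$, and Yu's condition on $r$ gives $\alpha>0$. The bounds on the row norms and on $l_F,u_F$ are implicit in [1].

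The algorithm knows these constants, $N$, $\gamma_{\max}$, and a number $\kappa$ with
$$d^2/\sigma_{\min}^2(A)\le\kappa\lesssim d^2/\sigma_{\min}^2(A).$$
Thus $d\le\kappa\lesssim d^2$. It also knows a number $\nu\in[1,L\sqrt N]$ with $\nu\ge\sigma_{\max}(V)$. The choice $\nu=L\sqrt N$ is always valid.

A barrier gradient has norm at least $d^5/L$, so it cannot be mistaken for a $v_i$. An answer containing $v_i$ also reveals $h_i$.

Call $x$ *flat* if $d^5\|Ax\|_\infty\le(1+u_F)(\|x\|+d^{-2})$. By (c), flat vectors $z_l$ satisfy
$$\sum_l|c_l|(\|z_l\|+d^{-2})<\rho\quad\Longrightarrow\quad\text{the query }\sum_lc_lz_l\text{ lies in }\mathbb B\text{ and returns some }v_i,\tag{3.2}$$
because the barrier at that point is below $l_F$.

We need two routines. The first is the greedy relaxation method of Motzkin and Schoenberg [6].

- **Clean$(x,n)$** repeats the following at most $n$ times. Query $x/(\|x\|+d^{-2})$. If the answer is some $v_i$, stop. Otherwise it is a multiple of a row $a$ of $A$, and we set $x\leftarrow x-\langle a,x\rangle a/\|a\|^2$.
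- **Solve$(b)$** takes $b\in\mathbb R^S$ and requires that each $v_i$, $i\in S$, be available in one query. Put $\lambda=\mu^2/(2L^2)$. Starting at $x=0$, it performs $\lceil(8/\lambda)\log d\rceil$ updates
$$x\leftarrow\mathrm{Clean}\Big(x-L^{-2}V_S(V_S^Tx-b),\ \lceil2\kappa\log(8\nu^3/\lambda)\rceil\Big),$$
and returns $\mathrm{Clean}(x,\infty)$.

Throughout, stored numbers are rounded to multiples of $d^{-20}$.

**Lemma 2.** *Under Assumption 1(a)–(c), the following hold with $O(d\log d)$ bits of working memory.*

1. *If $\|x\|\le2$, then $\mathrm{Clean}(x,\infty)$ makes $O(\kappa\log d)$ queries and returns a flat vector within $O(d^{-4})$ of $\Pi x$.*
2. *If $x^*=U_S(U_S^TU_S)^{-1}b$ has norm at most $1$, then $\mathrm{Solve}(b)$ makes $O(\kappa\log d\,\log(2\nu))$ queries and returns a flat vector within $O(d^{-4})$ of $x^*$.*

*Proof.* We first ignore rounding. A step of Clean preserves $\Pi x$ and lowers $\|x^\perp\|^2$ by at least
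$$\|Ax\|_\infty^2/d\ge\|x^\perp\|^2/\kappa.$$
If Clean receives a $v_i$, then $x$ is flat, and therefore
$$\|x^\perp\|\le\tau(\|x\|+d^{-2}),\qquad\tau:=L^2d^{-9/2}.$$

Comparing the points $0$ and $v_i/\|v_i\|$, for $i$ of greatest height, gives $u_F-l_F\ge\mu$. Hence $1+l_F\ge\rho(1+u_F)\ge\rho\mu$. Once $\|x^\perp\|\le d^{-8}$, the barrier at the query is at most $d^{-1/2}-1<l_F$, so Clean stops. This proves statement 1.

For statement 2, let $e=x-x^*$ and $\Psi=\|\Pi e\|+2\nu\|e^\perp\|$. Initially $\Psi\le1$, and $\Pi e$ always lies in the range of $U_S$. Before cleaning, the new error is $e'=(I-L^{-2}V_SV_S^T)e$. Thus $\|e'\|\le\nu^2\Psi$ and
$$\|\Pi e'\|=\big\|(I-L^{-2}U_SU_S^T)\Pi e-L^{-2}U_SV_S^Te^\perp\big\|\le(1-\lambda)\|\Pi e\|+\nu\|e^\perp\|\le(1-\lambda)\Psi .$$
Cleaning leaves a perpendicular component of norm at most $\lambda\|e'\|/(8\nu^3)+\tau(\|e'\|+2)$. Since $\nu\le L\sqrt d$,
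$$\Psi_{\rm new}\le(1-3\lambda/4+2\nu^3\tau)\Psi+4\nu\tau\le(1-\lambda/2)\Psi+O(d^{-4}).$$
The loop therefore ends with $\|e\|=O(d^{-4})$, and the last cleaning does not increase $\|e\|$. Each vector $V_S(V_S^Tx-b)$ is accumulated in $|S|\le\kappa$ queries, which gives the query bound.

Finally, there are $O(d^2\log^2d)$ roundings, of total norm at most $d^{-16}$. Steps of Clean are nonexpansive on both components, so the estimates for one update change by $o(d^{-8})$. Rounding may create a component of $\Pi e$ orthogonal to the range of $U_S$. This component is annihilated by $V_S^T$ and $A$, so it is never amplified. Flatness is tested on the stored vector itself. ∎

The *lead* of a list of numbers is its largest entry minus its second largest. A list with one entry has lead $+\infty$. Gaussian anti-concentration bounds under pairwise conditions are known [7]. We prove the form we need, using an integration by parts familiar from Gaussian smoothing [8].

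**Lemma 3.** *Let $s_1,\dots,s_n\in\mathbb R^k$ satisfy $\|s_i\|\le\bar s$ and $\|s_i-s_l\|\ge\delta$ for $i\ne l$. Let $g$ be standard Gaussian. For all reals $b_i$ and all $z>0$, the list $(b_i+\langle s_i,g\rangle)_i$ has lead at most $z$ with probability at most $8z\bar s\sqrt{2\log n}/\delta^2$.*

*Proof.* Let $G(g)=z\log\sum_i\exp((b_i+\langle s_i,g\rangle)/z)$, and let $\pi_i$ be the normalized terms of this sum. Then $\nabla G=\sum_i\pi_is_i$, and the Laplacian satisfies
$$\Delta G=\frac1{2z}\sum_{i,l}\pi_i\pi_l\|s_i-s_l\|^2\ge\frac{\delta^2}{2z}\big(1-\max_i\pi_i\big)\ge0.$$
If the lead is at most $z$, then $\max_i\pi_i\le e/(e+1)<3/4$, so $\Delta G\ge\delta^2/(8z)$. On the other hand,
$$\mathbb E\,\Delta G=\mathbb E\langle g,\nabla G\rangle\le\mathbb E\max_i\langle s_i,g\rangle\le\bar s\sqrt{2\log n}.$$
Markov's inequality completes the proof. ∎

### 3.1. Initializing the stepping line

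As in [1], we lower the known pieces to uncover new ones and aim for a point where all pieces are nearly tied. Yu pays for projections at every gradient. We share this cost among many gradients, in two steps.

First, we project $O(\log d)$ random vectors once. Small combinations of them can be added to the current point without meeting the barrier. Sampling these perturbations uncovers enough pieces to lower the smoothed maximum of the remaining ones by $\tilde\Omega(d^{-1/2})$. Heights below $W$ should thus take $\tilde O(W\sqrt d)$ rounds, while only $r^2/W^2$ heights exceed $W$. The two counts balance at $\tilde O(d^{1/3})$.

Second, we keep all known gradients accessible by making their pieces tangent to a parabola along one stored line $x_s+\mathbb R\xi$. Each piece is then maximal at a prescribed point of the line.

Storing a subspace of the kernel is discussed in [2, 4]. The perturbations are a low-dimensional form of randomized smoothing [9], and the parabola is the usual lifting from computational geometry. The exponent $1/3$ also appears in Nemirovski's lower bound for parallel optimization [10].

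With $C$ a large absolute constant, set
$$\varepsilon=\frac{\mu\alpha}{3\sqrt N},\qquad\eta=d^{-3/2},\qquad k=\lceil C\log d\rceil,\qquad w=\frac{\mu\alpha}{100Lk},\qquad q=\lceil20N\log d\rceil .$$
A *sample* is a standard Gaussian vector $g\in\mathbb R^k$ conditioned on $\|g\|\le2\sqrt k$. This event has probability at least $3/4$.

```
Algorithm 1: Initialize (x_s, ξ)

Draw ω_1, ..., ω_k uniformly from {±1}^d;
Z = matrix with columns Clean(ω_l/√d, ∞);
n = 0;  t = +∞;  y = x_s = ξ = 0;
while n < N do                                   (one round)
    Labels = ∅;  let P_ℓ denote x_s + (ℓ/N)ξ for ℓ ≤ n;
    repeat q times
        draw a sample g;  (v, f) ← Query(y + wZg);
        if Zᵀv ∉ Labels then
            add Zᵀv to Labels;  n = n + 1;
            store g, and let P_n denote y + wZg;
            t = min{t, ε + height of v};
    Let h(ℓ) be the height of the gradient returned at P_ℓ.
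    Reading the gradients at P_1, ..., P_n, compute
        y'   = Solve(b)  with  b_ℓ = −ε − h(ℓ),
        x_s' = Solve(b)  with  b_ℓ = t − h(ℓ) − η(ℓ/N)²,
        ξ'   = Solve(b)  with  b_ℓ = 2ηℓ/N;
    (y, x_s, ξ) = (y', x_s', ξ');
Output (x_s, ξ).
```

```
Algorithm 2: Access the ℓ-th gradient

(v, f) ← Query(x_s + (ℓ/N)ξ);  Output v.
```

Algorithm 1 *succeeds* if there is a permutation $i_1,\dots,i_N$ of $[N]$ such that Algorithm 2 returns $v_{i_\ell}$ on every input $\ell\in[N]$. The output occupies $O(d\log d)$ bits. A run that exceeds the query or memory bounds below is stopped and counted as a failure.

**Theorem 4.** *Under Assumption 1, Algorithm 1 succeeds with probability $1-O(1/d)$, using $O(d\log^2d)$ bits and*
$$O\Big(\min\big\{N,\ (d\log^2d)^{1/3}\big\}\cdot\frac{d^2\log^2d}{\sigma_{\min}^2(A)}\Big)\quad\text{queries.}$$

In the *random class*, $A$ is uniform on $\{\pm1\}^{\lfloor d/2\rfloor\times d}$ and the $v_i$ are uniform on $\{\pm d^{-1/2}\}^d$, all independently. The offsets are fixed in advance; Marsden et al. take $\gamma_i=i\gamma$. Let $K$ be the least number of closed intervals of length $\sqrt{\log d/d}$ that cover the offsets.

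**Theorem 5.** *In the random class, suppose that $2\le N\le cd/\log d$, $|\gamma_i|\le1/10$ and $\|h\|\le1/50$. Algorithm 1 succeeds with probability $1-O(1/d)$ over the function and its own choices, using $O(d\log^2d)$ bits and*
$$O\big(d\log d\cdot\min\{N+\log d,\ K\log^3d\}\big)\quad\text{queries.}$$

**Theorem 6.** *In the random class, suppose that $N\le d$, $|\gamma_i|\le1$ and $M\ge d\log d$. If a randomized algorithm with memory $M$ receives every $v_i$ within $T$ queries with probability at least $1/2$, then*
$$T\ge cKd\,(d/M)^{3/2}-d .$$

A successful initialization followed by $N\le d$ queries receives every gradient. So for any fixed polylogarithmic bound on $M/d$, Theorem 5 is optimal up to logarithmic factors once $K$ exceeds a suitable power of $\log d$.

Greedy covering gives $K$ offsets whose consecutive gaps exceed $\sqrt{\log d/d}$. Hence $\|h\|\lesssim1$ forces $K\lesssim(d/\log d)^{1/3}$. This order is attained by $\gamma_i=2i\sqrt{\log d/d}$ with $N=\lfloor c(d/\log d)^{1/3}\rfloor$. That instance satisfies all of Assumption 1 with high probability, by Lemma 7 and Hoeffding's inequality. Thus, for $\sigma_{\min}(A)\asymp\sqrt d$ and $\tilde O(d)$ bits, the exponent $4/3$ in Theorem 4 cannot be lowered.

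For $\gamma_i=i\gamma$ with $0\le\gamma\le N^{-3/2}/30$, Theorem 5 gives $\tilde O(d\min\{N,\sqrt{d/N}\})$ queries. This bound decreases once $N$ passes $d^{1/3}$. For the particular parameters of the lower bound in [2], we have $K=N$. There our gain in initialization cost is only logarithmic, and Theorem 6 excludes a polynomial gain with $\tilde O(d)$ bits.

The work following [2], including [3, 4, 5], proves stronger lower bounds for this class or for modifications of it. In particular, the $\tilde\Omega(d^2/\sqrt M)$ bound of Menart, Nikolov and Shamir [4] adds a wall function, so it does not conflict with our upper bounds. Theorem 6 adapts the argument of [2] to arbitrary offsets and is included to show sharpness. For larger $M$, the method of [4] loses less in $M/d$.

Condition (d) cannot be relaxed to $N\beta\le2$ in Theorem 4. Take $p\le d/2$, $5\le N\le d/4$, and orthonormal $v_1,\dots,v_{N-1}\in\operatorname{Ker}(A)$ with zero offsets. Let $v_N$ be their mean plus a uniformly random unit vector $e\in\operatorname{Ker}(A)$ orthogonal to them, and let $\gamma_N=1/(20\sqrt N)$. Then $\beta=1/(N-1)$, and (b), (c) hold with $\mu=1/2$, $\rho=1/5$, $r=1/20$. Receiving $v_N$ requires $\langle e,x\rangle\ge\gamma_N$, and earlier answers agree with those of the function without $v_N$. By the spherical cap bound, constant success probability needs $e^{\Omega(d/N)}$ queries.

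### 3.2. Verification of Assumption 1(a)–(c) for the class of Marsden et al.

Random inner products have order $d^{-1/2}$, so (d) is unavailable when $N\gg\sqrt d$. Lemma 9 will provide a substitute. The other conditions are checked here.

**Lemma 7.** *Under the hypotheses of Theorem 5, with probability $1-e^{-\Omega(d)}$, Assumption 1(a)–(c) holds with $\mu=1/2$, $L=3$, $r=1/50$ and $\rho=1/20$. One may take $\nu=2$ and $\kappa=Cd$.*

*Proof.* A random sign matrix of size $\lfloor d/2\rfloor\times d$ has $\sigma_{\min}\ge c\sqrt d$ with probability $1-e^{-\Omega(d)}$ [12]. This gives (a) and the value of $\kappa$.

Fix $A$, a projection $P\in\{\Pi,I\}$, and a unit vector $z\in\mathbb R^N$. Hanson–Wright, applied to $\sqrt d\,Vz$, gives $|\|PVz\|^2-\operatorname{tr}P/d|\le1/10$ except with probability $2e^{-\Omega(d)}$. A union bound over a $1/4$-net of size at most $9^N$ yields
$$\|V^TPV-(\operatorname{tr}P/d)I\|_{\rm op}\le1/5.$$
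Thus $\sigma_{\min}^2(U)\ge0.3$ and $\sigma_{\max}^2(V)\le1.2$, which proves (b).

The maximum of the pieces is at least their mean, so on $\mathbb B$
$$-\sqrt{1.2/N}-0.1\le\max_if_{v_i}\le1.1.$$
For $N\ge2$, this gives $(1+l_F)/(1+u_F)\ge0.125/2.1>1/20$, which proves (c). ∎

### 3.3. Proof of Theorems

We analyze an exact process and then show that Algorithm 1 follows it.

Let $x_S(t)$ be the point of $\operatorname{span}\{u_i:i\in S\}$ at which $\varphi_i=t$ for all $i\in S$. Set it to $0$ if $S$ is empty or these vectors are dependent. Let
$$s_i=\frac w{\sqrt d}\big(\langle u_i,\omega_l\rangle\big)_{l\le k}\in\mathbb R^k .$$

Start with $S_0=\emptyset$. In round $j$, put $x_j=x_{S_j}(-\varepsilon)$. For each of the $q$ unrounded samples $g$, consider the list
$$\big(\varphi_i(x_j)+\langle s_i,g\rangle\big)_{i\notin S_j}.\tag{3.3}$$
Its *winner* is the least maximizing index. Add all winners to $S_j$ to obtain $S_{j+1}$. The process reaches $S_J=[N]$ after $J\le N$ rounds.

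For $j\ge1$ let $t_j=\varepsilon+\min_{i\in S_j}h_i$. For $j<J$ define
$$H_j=\max_{i\notin S_j}h_i,\qquad\Phi_j=\mathbb E_g\max_{i\notin S_j}\big(\varphi_i(x_j)+\langle s_i,g\rangle\big),\qquad D_j=\max_{i\notin S_{j+1}}|\langle v_i,x_{j+1}-x_j\rangle|.$$
The expectation is over an unconditioned standard Gaussian, and $D_{J-1}=0$.

Under (b) and (c),
$$\|x_j\|,\ \|x_{S_j}(t_j)\|\le(r+\varepsilon\sqrt N)/\mu=\rho-2\alpha/3<1.\tag{3.4}$$
Moreover, $x_j$ is the orthogonal projection of $x_J$ onto the range of $U_{S_j}$. These ranges are nested, so
$$\sum_j\|x_{j+1}-x_j\|^2\le1.\tag{3.5}$$

Put
$$\bar s=wL\sqrt{2k/d},\qquad\delta=w\mu\sqrt{k/d},\qquad\theta=\frac{\delta^2}{32\bar s\sqrt{2\log d}}\asymp\frac1{\sqrt d\log d}.$$

**Lemma 8.** *Under Assumption 1(a)–(c), the following hold with probability $1-O(1/d)$.*

1. *$\|s_i\|\le\bar s$ and $\|s_i-s_l\|\ge\delta$ for all $i\ne l$.*
2. *For every sample drawn, the list (3.3) has lead greater than $d^{-15/4}$.*
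3. *$\Phi_{j+1}\le\Phi_j-\theta/4+D_j$ for all $j\le J-2$.*

*Proof.* Apply Hanson–Wright to each of the at most $d^2$ vectors $u$ of the form $u_i$ or $u_i-u_l$. With probability $1-O(1/d)$, all of them satisfy
$$k\|u\|^2/2\le\sum_{m\le k}\langle u,\omega_m\rangle^2\le2k\|u\|^2.$$
Statement 1 follows, since $\|u_i\|\le L$ and $\|u_i-u_l\|\ge\sqrt2\mu$.

Fix such $\omega_1,\dots,\omega_k$ and condition on the rounds before $j$. By Lemma 3, an unconditioned Gaussian gives a lead at most $z$ with probability at most $z/(4\theta)$. Conditioning on its norm multiplies this by at most $4/3$. There are at most $Nq$ samples in total, so statement 2 fails with probability $O(d^{-5/4}\log^2d)$.

For $i\notin S_j$, let $p_i$ be the Gaussian probability that $\|g\|\le2\sqrt k$ and that $i$ wins with lead greater than $\theta$. Then $\sum_ip_i\ge1/2$. The indices with $p_i\ge1/(4N)$ therefore have total weight at least $1/4$. Each is missed in round $j$ with probability at most $e^{-q/(4N)}\le d^{-5}$. With probability $1-d^{-3}$, none is missed in any round.

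In that case, deleting the winners lowers the maximum of (3.3) by more than $\theta$ on an event of probability at least $1/4$, and never raises it. Replacing $x_j$ by $x_{j+1}$ then raises each remaining entry by at most $D_j$. This proves statement 3. ∎

**Lemma 9.** *There is $\zeta\le\varepsilon/10$ such that, for all $j\ge1$ and $i\notin S_j$,*
$$|\langle v_i,x_j\rangle|\le\zeta,\qquad|\langle v_i,x_{S_j}(t_j)\rangle|\le\zeta,\tag{3.6}$$
*in each of the following cases.*

1. *Under Assumption 1, this always holds, with $\zeta\lesssim N^{-1/2}$ and $\sum_jD_j\lesssim N^{-1/2}$.*
2. *Under the hypotheses of Theorem 5, it holds with probability $1-O(1/d)$, with $\zeta=4\sqrt{\log d/d}$ and $\sum_jD_j\le\zeta\sqrt J$.*

*Proof.* In case 1, if $x=U_Sz$ and $i\notin S$, then
$$|\langle v_i,x\rangle|\le\beta\|z\|_1\le\beta\sqrt N\|x\|/\mu.$$
By (3.4) and (d), we may take $\zeta=\beta\sqrt N/\mu\le\varepsilon/10$.

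Next let $S=S_{j+1}$, $n_j=|S\setminus S_j|$, and $x_{j+1}-x_j=U_Sz$. The vector $U_S^TU_Sz$ vanishes on $S_j$. Diagonal dominance and Cauchy–Schwarz give
$$(\mu^2-N\beta)\|z\|_1\le\|U_S^TU_Sz\|_1\le L\sqrt{n_j}\,\|x_{j+1}-x_j\|.$$
Since $D_j\le\beta\|z\|_1$ and $\sum_jn_j=N$, (3.5) yields $\sum_jD_j\le2L\beta\sqrt N/\mu^2\lesssim N^{-1/2}$.

In case 2, fix $i$ and run the exact process with index $i$ deleted. Keep $A$, the other heights, all parameters and all random choices unchanged. This process is independent of $v_i$. Deleting an index that has not won changes no winner, so both processes have the same sets $S_0,\dots,S_j$ whenever $i\notin S_j$.

Apply Hoeffding's inequality to the at most $3N$ vectors $x_j$, $x_{S_j}(t_j)$ and $x_{j+1}-x_j$ of the deleted process. Except with probability $6d^{-6}$, we have $|\langle v_i,x\rangle|\le\zeta\|x\|$ for every $i$ and every such vector $x$. On the event of Lemma 7, the claims follow from (3.4), (3.5) and Cauchy–Schwarz. Finally, $\zeta\le\varepsilon/10$ because $N\le cd/\log d$. ∎

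From now on, assume the conclusions of Lemmas 8 and 9. Every sample satisfies $|\langle s_i,g\rangle|\le2\bar s\sqrt k\le\varepsilon/10$. Comparing a winner with an index of height $H_j$ gives
$$h_i\ge H_j-2\varepsilon/5\qquad\text{for all }i\in S_{j+1}\setminus S_j.\tag{3.7}$$
Since $H_j$ is nonincreasing, it follows that
$$t_j\ge H_j+3\varepsilon/5\qquad(1\le j<J).\tag{3.8}$$

**Lemma 10.** *On this event, Algorithm 1 succeeds after $J$ rounds. It uses $O(d\log^2d)$ bits and $O\big(\kappa\log d\,(\log d+J\log(2\nu))\big)$ queries.*

*Proof.* We show by induction that after $j$ rounds:

- the discovered indices $i_1,\dots,i_n$ enumerate $S_j$;
- $y$ is flat and within $O(d^{-4})$ of $x_j$;
- the query $x_s+(\ell/N)\xi$ returns $v_{i_\ell}$ for every $\ell\le n$.

This is clear for $j=0$. Suppose it holds for some $j<J$.

*Discovery.* The columns of $Z$ are flat with norm at most $1+o(1)$, and $w\|g\|_1\le2kw\le\alpha/50$. By (3.2) and (3.4), each query $y+wZg$ avoids the barrier. Lemma 2 gives
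$$\varphi_i(y+wZg)=\varphi_i(x_j)+\langle s_i,g\rangle+O(d^{-4}).$$
Up to this error, the value is at most $-9\varepsilon/10$ for $i\in S_j$ and at least $-\varepsilon/5$ for $i\notin S_j$. By Lemma 8(2), the oracle returns exactly the winner of (3.3).

The labels satisfy $Z^Tv_i=s_i/w+O(\sqrt k\,d^{-4})$. By Lemma 8(1), distinct gradients have distinct rounded labels. Each winner is thus recorded once. Now the points $P_\ell$ give access to $S:=S_{j+1}$, and $t=t_{j+1}$ up to rounding.

*Rebuilding the line.* The exact solutions of the three systems are $x_{j+1}$, $x_S(t_{j+1})+e$ and $\xi^*$, where $\|e\|,\|\xi^*\|\lesssim\eta\sqrt N\le1/d$. Lemma 2 applies to all three. Each call starts afresh, so errors do not accumulate over rounds.

By (3.2) and (3.4), the new query $x=x_s+(\ell/N)\xi$ avoids the barrier. For $m,\ell\le n$,
$$\varphi_{i_m}(x)=t_{j+1}+\frac\eta{N^2}\big(\ell^2-(\ell-m)^2\big)+O(d^{-4}).$$
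Since $\eta/N^2\ge d^{-7/2}$, the unique largest value occurs at $m=\ell$. For $i\notin S$, (3.6) and (3.8) give
$$\varphi_i(x)\le H_{j+1}+\varepsilon/10+O(1/d)\le t_{j+1}-\varepsilon/2+O(1/d).$$
As $\varepsilon\gtrsim d^{-1/2}$, the query returns $v_{i_\ell}$. This completes the induction.

*Resources.* Computing $Z$ takes $O(\kappa\log^2d)$ queries. Each round makes $q=O(\kappa\log d)$ sampling queries and three calls to Solve. We store $Z$, at most $N$ samples and labels of length $k$, and $O(1)$ further vectors. These are $O(dk)$ numbers of $O(\log d)$ bits each. ∎

It remains to bound $J$. By (3.6),
$$H_j-\zeta\le\Phi_j\le H_j+\zeta+\bar s\sqrt{2\log d}\le H_j+\zeta+O(d^{-1/2}).$$
For an interval $I$, the rounds with $H_j\in I$ are consecutive. Summing Lemma 8(3) over them gives
$$\#\{j:H_j\in I\}\lesssim1+\sqrt d\log d\,\Big(|I|+\zeta+d^{-1/2}+\sum_{j:H_j\in I}D_j\Big).\tag{3.9}$$

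**Proof of Theorem 4.** Put $W=(d\log^2d)^{-1/6}$, so that $\sqrt d\log d=W^{-3}$. We always have $J\le N$. Suppose that $N>W^{-2}$. By Lemma 9(1), each of $\varepsilon$, $\zeta$, $d^{-1/2}$ and $\sum_jD_j$ is $O(W)$.

By (3.7), every round with $H_j>W+\varepsilon$ discovers a new index of height greater than $W$. There are at most $r^2/W^2$ such indices. By (3.9) with $I=[0,W+\varepsilon]$, there are $O(W^{-2})$ other rounds. Therefore $J\lesssim\min\{N,W^{-2}\}$. Lemma 10 with $\nu=L\sqrt N$ gives the theorem. ∎

**Proof of Theorem 5.** The events of Lemmas 7, 8 and 9(2) hold together with probability $1-O(1/d)$. Cover the heights by $K$ disjoint intervals of length at most $\sqrt{\log d/d}$. Summing (3.9) over these intervals gives
$$J\lesssim(K+\sqrt J)\log^{3/2}d,\qquad\text{hence}\qquad J\lesssim K\log^{3/2}d+\log^3d\lesssim K\log^3d.$$
Also $J\le N$. Apply Lemma 10 with $\kappa=Cd$ and $\nu=2$. ∎

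**Proof of Theorem 6.** By averaging, fix the random choices of the algorithm. Put $m=2\lceil20M/d\rceil$ and $\zeta=5\sqrt{\log d/d}$. We may assume $m\le d$ and $T\le d^2$, since otherwise the claim is immediate. Extend the run by dummy queries after it stops.

Call a sequence of $m$ points of $\mathbb B$ *spread* if each point is at distance at least $d^{-1/2}$ from the span of its predecessors.

*Step 1: receiving all gradients produces many spread sequences.* From the $K$ separated offsets given by greedy covering, keep every $\lceil15\sqrt m\rceil$-th one, starting with the first. After relabeling, we have $n\gtrsim K/\sqrt m$ indices with $h_j-h_{j+1}\ge3\zeta\sqrt m$ for $j<n$. Let $T_j$ be the first time that $v_j$ is returned, and let $y_j$ be the query at that time.

The run with piece $j$ deleted is independent of $v_j$. It makes the same queries as the true run through time $T_j$. For $t\le T$, let $E_{j,t}$ be spanned by its $t$-th query and by the queries, if any, at which it first receives $v_l$ for $\max\{0,j-m\}<l<j$. This space has dimension at most $m$.

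Apply Hoeffding's inequality to the queries of the deleted runs and to orthonormal bases of these spaces. There are $O(d^4)$ vectors in total. With probability $1-o(1)$, for every $j$:

- all queries $x$ through time $T_j$ satisfy $|\langle v_j,x\rangle|\le\zeta$;
- the projection of $v_j$ onto every $E_{j,t}$ has norm at most $\zeta\sqrt m$.

Suppose also that all gradients are received. Since $\varphi_{j+1}(y_{j+1})\ge\varphi_j(y_{j+1})$,
$$\langle v_j,y_{j+1}\rangle\le\zeta-3\zeta\sqrt m\le-2\zeta\sqrt m.$$
Hence $T_1<\dots<T_n$. The space $E_{j,T_j}$ is then spanned by the $y_l$ with $\max\{0,j-m\}<l\le j$, and
$$\operatorname{dist}(y_{j+1},E_{j,T_j})\ge\zeta\sqrt m\ge d^{-1/2}.$$
So any $m$ consecutive terms of $y_2,\dots,y_n$ are spread.

*Step 2: few sign vectors are nearly orthogonal to a spread sequence.* Let the columns of $Y$ be spread. We claim that
$$B(Y)=\{a\in\{\pm1\}^d:\|Y^Ta\|_\infty\le3d^{-5}\}$$
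has at most $2^{d-m/2}$ elements. This is a robust form of Odlyzko's counting argument [13].

The singular values of $Y$ are at most $\sqrt d$, and their product is at least $d^{-m/2}$. At least $m/2$ of them are therefore at least $d^{-3/2}$. Let $E$ be spanned by $m/2$ corresponding left singular vectors. The projection of any $a\in B(Y)$ onto $E$ has norm at most $3d^{-3}$.

Choose $m/2$ coordinates $I$ that give a minor of largest absolute value in a basis matrix of $E$. By Cramer's rule, $E$ has a basis $(e_l)_{l\in I}$ with entries in $[-1,1]$ that restricts to the standard basis on $I$. Then $|\langle a,e_l\rangle|\le3d^{-5/2}<1$. Thus the coordinates of $a$ outside $I$ determine each sign $a_l$, $l\in I$. This proves the claim.

*Step 3: a spread sequence takes at least $d/4$ queries.* Fix all $v_i$. Call a window of $\lfloor d/4\rfloor$ consecutive queries *bad* if it contains a spread subsequence whose answers all lie among the $v_i$. Since $f_{v_i}\le2$ on $\mathbb B$, every row of $A$ lies in $B(Y)$ for such a subsequence $Y$.

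A *record* consists of a starting time at most $d^2$, a memory state, and the name of the piece returned at each query of the window. The number of records is at most
$$d^2\,2^M(2d)^{d/4}\le2^{2M}.$$

Fix a record and condition on the rows of $A$ that it names. These data determine a simulated sequence of queries and answers. If the simulated window is bad, let $Y$ be its first qualifying subsequence. At least $d/5$ unnamed rows remain independent and uniform. By Step 2, they all lie in $B(Y)$ with probability at most $2^{-md/10}\le2^{-4M}$. A union bound over records shows that the true run has a bad window with probability at most $2^{-2M}$.

With positive probability, therefore, all gradients are received, the conclusion of Step 1 holds, and no window is bad. Split $y_2,\dots,y_n$ into $\lfloor(n-1)/m\rfloor$ consecutive blocks of length $m$, discarding the remainder. These blocks occupy disjoint time intervals, each of length at least $d/4$. Consequently
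$$T\ge\frac d4\Big(\frac nm-1\Big)\ge cKd\,(d/M)^{3/2}-d .\qquad∎$$

## References

[1] J. Yu. *Draft: Fast access to all gradients in N iterations.* Manuscript.

[2] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT 2022. arXiv:2203.15260.

[3] X. Chen, B. Peng. Memory-query tradeoffs for randomized convex optimization. FOCS 2023.

[4] M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.

[5] M. Blanchard, J. Zhang, P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. arXiv:2302.04963.

[6] T. Motzkin, I. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.*, 1954.

[7] A. Belloni, E. X. Fang, S. Shen. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348. See also *Near-optimal clusters in dependent Gaussian vectors*, arXiv:2612.44832.

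[8] J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT 2014.

[9] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.

[10] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

[11] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.

[12] M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 2009.

[13] A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A*, 1988.
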